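\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newcommand{\Tfw}{T^*_{\mathsf{fw}}}
\newcommand{\Y}{\mathcal{Y}}

\begin{document}

\title{Half-Duplex Cache-Aided Relay Networks: Exact Delay under File-Wise Placement above a Relay-Cache Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server with $N\ge K_1K_2$ files broadcasts to $K_1$ relays, and each relay broadcasts to $K_2$ users. Relays cache $M_1$ files and users cache $M_2$ files. Wang, Wu, Cao and Chen reduced the delay of this network by letting each relay send while it receives, and found that relay memory beyond a threshold is wasted. We ask how far these results extend to half-duplex relays, which cannot do both at once. We allow arbitrary delivery codes and any file-wise placement, meaning that a cache stores an arbitrary, possibly nonlinear, function of each file separately. In this class we determine the optimal delay for all $K_1$, $K_2$ and $M_2$ whenever $M_1\ge\theta_{K_1}N$. The threshold $\theta_{K_1}$ is zero for one or two relays and never exceeds $(3-\sqrt5)/2\approx0.382$. Above it, the delay does not depend on the number of relays. For $M_2=0$ the threshold is exact, even when caches are coded across files. We also show that, with half-duplex relays, file-wise placement and $M_2<(1-1/K_2)N$, relay memory is never wasted. The main tool is a new entropy inequality that couples the two layers. It also gives the full rate region of hierarchical caching with one relay and any number of users under file-wise placement.
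\end{abstract}

\section{Introduction}
Coded caching \cite{MN} fills the users' caches before their requests are known, so that one later transmission can serve several users. For a single broadcast link, the optimal rate is known exactly under uncoded placement \cite{WTP,YMA1} and within a factor of about two in general \cite{YMA2}.

Karamchandani \emph{et al.} \cite{KNMD} placed a layer of cache-aided relays between the server and the users. They approximated the region of the two layers' rates and conjectured that, even with one relay, the two rates cannot both be minimized. Better schemes appear in \cite{Zhang,KWC,PRR}. In particular, Kong, Wu and Cheng \cite{KWC} attain the optimal server rate under uncoded placement for certain pairs of cache sizes. Liu, Zhang and Xie studied the tension between the layers for one relay with two users (see the account in \cite[Sec.~I-B]{PRR}). Delivery time in a different, wireless relay model is treated in \cite{Kakar}.

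Our starting point is the work of Wang, Wu, Cao and Chen \cite{WWCC}, who measure a two-layer scheme by its transmission delay. They run the two layers concurrently and obtain delays within a constant factor of the optimum. They also show that a relay cache smaller than the library can be as good as the whole library. Both findings are proved for full-duplex relays.

In this paper we remove the full-duplex assumption. Concurrency remains possible, because one relay can send while another listens. This is familiar from two-path relaying \cite{RW}. The cost of a relay is now its listening time plus its sending time, so a tight converse has to bound the two layers jointly. Our contributions are the following.
\begin{itemize}
\item We prove a family of inequalities between what a relay receives and what it sends, for any file-wise placement and any delivery code. For one relay they give the exact rate region of this class, and confirm the conjecture of \cite{KNMD} within it.

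\item Under file-wise placement we find the optimal half-duplex delay whenever $M_1\ge\theta_{K_1}N$. This covers all cache sizes for two relays, and all $M_1\ge0.382N$ for any number of relays. For large user caches and a large library, only the relay caches need to be file-wise.

\item For $M_2=0$ we show that no code attains the one-relay delay below $\theta_{K_1}N$. Here there is no restriction on the placement.

\item We separate the two findings of \cite{WWCC}, under file-wise placement. For $M_2=0$ and $0<M_1\le\theta_{K_1}N$, half-duplex relays are as fast as full-duplex ones, and faster than the centralized scheme of \cite{WWCC}. In contrast, wasted relay memory requires full duplex whenever $M_2<(1-1/K_2)N$.
\end{itemize}

Section~\ref{sec:model} defines the problem and Section~\ref{sec:prelim} recalls known schemes. Section~\ref{sec:examples} gives examples and Section~\ref{sec:results} states the results. The proofs are in Sections~\ref{sec:converse} and~\ref{sec:delay} and in the appendices.

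\section{Problem Definition}\label{sec:model}
The server holds independent files $W_1,\dots,W_N$, each consisting of $F$ uniform bits. A noiseless broadcast link joins it to $K_1$ relays. Each relay has its own noiseless broadcast link to its own $K_2$ users. We write
\[
K\triangleq K_2,\qquad \mu_1\triangleq M_1/N,\qquad \mu_2\triangleq M_2/N,\qquad t\triangleq K\mu_2,
\]
and assume throughout that $N\ge K_1K$ and $\mu_1,\mu_2\in[0,1]$. The number $t$ need not be an integer.

In the placement phase, each relay stores a function of the library of at most $M_1F$ bits, and each user stores one of at most $M_2F$ bits.

\begin{Definition}
A cache is \emph{file-wise} if it has the form $(f_1(W_1),\dots,f_N(W_N))$. The functions are arbitrary and may differ between files and between caches. A placement is file-wise if all its caches are.
\end{Definition}
Uncoded placement is file-wise, and so is placement that applies an erasure code to each file.

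In the delivery phase every user requests one file. As in \cite{WWCC}, time is divided into any number of slots, and a link carries $F$ bits per unit of time. The server broadcasts in every slot. In each slot, a relay either \emph{listens} to the server or \emph{sends} to its users, but not both. What it sends is a function of its cache and of what it heard in earlier slots. The slot lengths and the relays' modes may depend on the demands but not on the file contents. Each user decodes from its own cache and its relay's signal.

\begin{Definition}
The \emph{transmission delay} of a scheme is the total length of its slots, maximized over the demands. A delay is achievable if it is the limit of the delays of schemes whose worst-case error probability vanishes as $F\to\infty$. The least achievable delay is $T^*$. The least delay achievable with file-wise placement is $\Tfw$.
\end{Definition}

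Entropies and signal lengths are measured in files. A term $o(1)$ vanishes as $F\to\infty$.

\section{Preliminary: Single-Layer and Full-Duplex Schemes}\label{sec:prelim}
Let $r_m:[0,m]\to[0,m]$ be the piecewise linear function with
\[
r_m(x)=\frac{m-x}{x+1},\qquad x=0,1,\dots,m.
\]
The scheme of \cite{MN}, with memory sharing, serves $m$ users at rate $r_m(x)$ when each caches an uncoded fraction $x/m$ of every file. We call $x$ its \emph{parameter}. For integer $x$ it sends one XOR for each set of $x+1$ users, and a user needs only the XORs of the sets that contain it.

The function $r_m$ is convex, its slopes are at most $-1/m$, and
\begin{equation}\label{eq:sandwich}
\frac{m-x}{x+1}\le r_m(x)\le\frac{m-x}{x},\qquad 0<x\le m.
\end{equation}
The left inequality follows from convexity. For the right one, take an integer $n\in[1,m]$ with $x\in[n-1,n]$. Then
\[
x\,(r_m(x)+1)=\frac{(m+1)\,x(2n-x)}{n(n+1)}\le\frac{(m+1)n}{n+1}\le m .
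\]
We abbreviate
\[
r(x)\triangleq r_K(x),\qquad \varrho(\mu)\triangleq r_{K_1}(K_1\mu).
\]

The basic centralized scheme of \cite{WWCC} nests two single-layer schemes: the server sends XORs of the relays' multicast signals. With full-duplex relays its delay is
\begin{equation}\label{eq:wwcc}
(\varrho(\mu_1)+\mu_1)\,r(t).
\end{equation}
This equals the full-library value $r(t)$ once $\mu_1\ge1-1/K_1$. In \cite{WWCC} the scheme is also combined with plain forwarding by memory sharing. When $M_2=0$, forwarding is the case $\mu_1=0$ of \eqref{eq:wwcc}, so by convexity the combination gains nothing there.

\section{Motivations and Examples}\label{sec:examples}
\begin{Example}[Staggered listening]
Let $K_1=3$, $K=1$, $\mu_1=1/3$ and $M_2=0$. Relay $i$ caches the $i$th third of every file, and the requests are $A,B,C$. Each relay needs only two of the server's three XORs. Cut the files into many blocks, and let each relay use its free time to send the previous block. Table~\ref{tab:ex} shows one frame. The delay tends to $5/3$, whereas running the two layers in sequence takes $2$.
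\end{Example}

\begin{table}[ht]
\centering
\caption{One frame of a half-duplex schedule, in units of the block length}\label{tab:ex}
\begin{tabular}{ccccc}
\toprule
Length&Server&Relay 1&Relay 2&Relay 3\\
\midrule
$1/3$&$A_2\oplus B_1$&listens&listens&sends\\
$1/3$&$A_3\oplus C_1$&listens&sends&listens\\
$1/3$&$B_3\oplus C_2$&sends&listens&listens\\
$2/3$&&sends&sends&sends\\
\bottomrule
\end{tabular}
\end{table}

\begin{Example}[The layers must be bounded jointly]
Let $K_1=K=2$ and $\mu_1=\mu_2=1/2$. Suppose a relay listens for time $\ell$ and sends for time $R$. We can have $\ell=0$, by letting the users cache the half that their relay lacks. We can also have $R=1/2$, by using the single-layer placement at the users. Separate bounds on $\ell$ and $R$ therefore cannot prove more than $\ell+R\ge1/2$.

For file-wise placement, inequality \eqref{eq:facet} below gives
\[
R+3\mu_2\ge2,\qquad R+2\ell+3\mu_2+\mu_1\ge3 .
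\]
Adding them yields $\ell+R\ge3/4$, and this is the optimal delay.
\end{Example}

\section{Main Results}\label{sec:results}
A user can divide its memory unevenly, with parameter $u$ on the data that its relay caches and parameter $s$ on the rest. The feasible pairs form the set
\[
\mathcal S\triangleq\{(u,s)\in[0,K]^2:\ \mu_1u+(1-\mu_1)s=t\}.
\]
Our first result says that no file-wise code does better than such a division.

\begin{theorem}[Joint lower bound]\label{th:region}
Consider a sequence of schemes with file-wise placement and vanishing error probability, with half-duplex or full-duplex relays. Fix a relay. Suppose that, on average over the demand vectors with distinct entries, it receives at most $\ell+o(1)$ files and sends at most $R+o(1)$ files. Then some $(u,s)\in\mathcal S$ satisfies
\begin{equation}\label{eq:region}
\ell\ge(1-\mu_1)r(s),\qquad R\ge\mu_1r(u)+(1-\mu_1)r(s).
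\end{equation}
Conversely, if $K_1=1$, every such pair $(\ell,R)$ is achievable for all demands with uncoded placement.
\end{theorem}
\begin{proof}
The lower bound is proved in Section~\ref{sec:converse}. The scheme is in Section~\ref{sec:scheme}.
\end{proof}

For $K_1=1$ and $M_1=M_2=N/2$, it is conjectured in \cite[Example~2]{KNMD} that the rate pair $(0,1)$ is not achievable. In \eqref{eq:region}, $\ell=0$ forces $s=K$ and hence $u=0$. Under file-wise placement the least second-layer rate is therefore $K/2$, which exceeds $1$ for $K\ge3$.

Now define
\begin{align}
T_0&\triangleq\min_{(u,s)\in\mathcal S}\ \{\mu_1r(u)+2(1-\mu_1)r(s)\},\label{eq:T0}\\
\theta_{K_1}&\triangleq\min\{\mu\in[0,1]:\ \varrho(\mu)\le2-\mu\}.\label{eq:theta}
\end{align}
Note that $T_0$ does not depend on $K_1$. For $K_1=1,\dots,5$ the thresholds are $0$, $0$, $1/5$, $2/9$ and $1/4$. By \eqref{eq:sandwich}, $\varrho(\mu)$ is at most $(1-\mu)/\mu$ and tends to this value as $K_1\to\infty$. Hence
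\[
\theta_{K_1}\le\frac{3-\sqrt5}{2},\qquad \lim_{K_1\to\infty}\theta_{K_1}=\frac{3-\sqrt5}{2}\approx0.382 .
\]
The same number occurs in \cite{WWCC} in a different role, for two full-duplex relays with decentralized placement.

\begin{theorem}[Optimal delay]\label{th:delay}
\leavevmode
\begin{enumerate}
\item[(a)] For all parameters, $\Tfw\ge T_0$. If $\mu_1\ge\theta_{K_1}$, then
\[
\Tfw=T_0,
\]
and uncoded placement attains this delay.
\item[(b)] If $N\ge K^2-1$ and $t\ge K/\sqrt2+1$, the lower bound $T_0$ holds for arbitrary user caches, provided that the relay caches are file-wise.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:delay}.
\end{proof}

The next theorem shows that no smaller threshold works for all $M_2$.

\begin{theorem}[Exact threshold for cacheless users]\label{th:threshold}
Let $M_2=0$. With arbitrary placement, $T^*\ge K(2-\mu_1)$, and equality holds if and only if $\mu_1\ge\theta_{K_1}$. With file-wise placement, for every $\mu_1$,
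\[
\Tfw=K\max\{2-\mu_1,\ \varrho(\mu_1)\}.
\]
The file-wise lower bound $K\varrho(\mu_1)$ also holds for full-duplex relays.
\end{theorem}
\begin{proof}
The delay $K(2-\mu_1)$ leaves a relay so little time to listen that its cache must have the entropies of a file-wise cache. See Appendix~\ref{app:threshold}.
\end{proof}

So for $M_2=0$, $0<\mu_1\le\theta_{K_1}$ and file-wise placement, full duplex brings no gain. In this range the half-duplex delay is below the full-duplex delay \eqref{eq:wwcc} by $K\mu_1$. The saturation found in \cite{WWCC}, on the other hand, disappears.

\begin{theorem}[No wasted relay memory]\label{th:waste}
If $M_2<(1-1/K)N$, then for every $K_1$ the delay $\Tfw$ is strictly decreasing in $M_1$ on $[0,N]$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:waste}.
\end{proof}

For $K_1\ge3$, $\mu_1<\theta_{K_1}$ and $M_2>0$ we do not have an exact formula. However, $T_0$ is nearly optimal there when $t$ is large.

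\begin{theorem}[Any relay cache size]\label{th:below}
For all $K_1$, all $\mu_1$ and all $t>0$,
\[
T_0\le\Tfw\le(1+1/t)\,T_0 .
\]
If $\mu_1$ and $\mu_2\in(0,1/\sqrt2]$ are fixed and $K\to\infty$, then, uniformly in $K_1$,
\[
\Tfw\to\frac{\big(\mu_1+\sqrt2\,(1-\mu_1)\big)^2}{\mu_2}-(2-\mu_1).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:below}.
\end{proof}

\section{Proof of Theorem~\ref{th:region}}\label{sec:converse}
For uncoded placement one could classify bits by the caches that hold them, as in \cite{WTP,YMA1}. Coded caches admit no such classification, so we use a telescoping argument in two phases. The first phase adapts the shifted-demand argument behind Theorem~4 of Yu, Maddah-Ali and Avestimehr \cite{YMA2}, which concerns a single layer. The new step is the second phase. It reveals the relay's cache midway and reuses the users whose caches the first phase has not exhausted.

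\subsection{A Two-Layer Entropy Inequality}
For integers $0\le n\le K$, put
\[
B_n\triangleq\frac{n(n+1)}2,\qquad C_n\triangleq\sum_{b=1}^n(K-b+1)=n(K-n)+B_n .
\]
Let $Z_1,\dots,Z_K$ and $V$ be arbitrary functions of the library. They will be the caches of the users and of the relay. For each tuple $\mathbf d=(d_1,\dots,d_K)$ of distinct file indices, let $Y_{\mathbf d}$ be a function of the library with
\begin{equation}\label{eq:fano}
H(W_{d_k}\mid Y_{\mathbf d},Z_k)=o(1),\qquad k=1,\dots,K.
\end{equation}
Define
\begin{gather*}
\bar R\triangleq\mathbb E\,H(Y_{\mathbf d}),\qquad
\bar\ell\triangleq\mathbb E\,H(Y_{\mathbf d}\mid V),\qquad
\zeta\triangleq\mathbb E\,I(Z_k;W_i),\\
\phi(x)\triangleq\mathbb E\,H(Z_k\mid W_{A^c}),\qquad
\psi(x)\triangleq\mathbb E\,H(V\mid W_{A^c}).
\end{gather*}
Here $\mathbb E$ is the uniform average over the tuple $\mathbf d$, the user $k$, the file $i$ and the set $A$ of $x$ files, and $W_{A^c}$ denotes the files outside $A$.

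\begin{lemma}\label{lem:main}
Let $0\le j\le n\le K$ be integers, and put $P=K-j$ and $p=K-n$. For every integer $a\ge1$ with $Pa+j\le N$,
\begin{equation}\label{eq:main}
a\big[B_j\bar R+(B_n-B_j)\bar\ell\,\big]
+\Big[aB_j\zeta+j\phi(Pa)+\sum_{q=1}^P\phi(qa)\Big]
+\sum_{q=p+1}^{P}\psi(qa)\ \ge\ aC_n-o(1).
\end{equation}
\end{lemma}

\begin{proof}
We omit the error terms. They add up to at most a constant, depending on $K$ and $N$, times the sum of the entropies in \eqref{eq:fano}. We derive each inequality for a fixed labelling of the users and files. The words ``on average'' refer to the average over all relabellings. Under this average, every tuple $\mathbf d$ used below is uniform.

\emph{1) The demands.} Choose disjoint sets $A_1,\dots,A_P$ of $a$ files each. Let $E_q$ denote the files outside $A_1\cup\dots\cup A_q$. Thus $E_0$ is the whole library and $E_{q-1}=(E_q,W_{A_q})$.

Some of the users stand in a queue with positions $1,\dots,m$. A \emph{round} consists of $a$ demand tuples. In these, the user at position $q$ requests the $a$ files of $A_q$ in turn, while the users outside the queue request distinct files of $E_m$. After the round, the user at position $1$ leaves, the others move down one position, and a \emph{newcomer} takes position $m$. Let $\Y_b$ be the collection of all signals of rounds $1,\dots,b$.

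In Phase~I the queue has length $m=P$. It runs for rounds $1,\dots,j$, and the newcomers are the $j$ users who started outside it.

Next, the users at positions $p+1,\dots,P$ step out, which leaves a queue of length $m=p$. Phase~II consists of rounds $j+1,\dots,n$. The newcomer after round $j+e$ is the user who stepped out of position $p+e$.

The required distinct files exist, because $N-Pa\ge j$ and $N-pa\ge j+(n-j)a\ge n$.

\emph{2) One round.} Let $U$ be a constant in Phase~I, and let $U=V$ in Phase~II. Suppose the user with cache $Z$ has position $q$ during round $b$. It can decode $W_{A_q}$ from $(Z,\Y_b)$, so
\begin{align}
H(Z\mid\Y_{b-1},U,E_q)&\ge H(Z\mid\Y_b,U,E_q)\nonumber\\
&=H(W_{A_q}\mid\Y_b,U,E_q)+H(Z\mid\Y_b,U,E_{q-1}).\label{eq:step}
\end{align}
By the chain rule,
\[
\sum_{q=1}^mH(W_{A_q}\mid\Y_b,U,E_q)=ma-H(\Y_b,U\mid E_m).
\]
Let $Z_{b,q}$ be the cache at position $q$ after the move that follows round $b$, with $b=0$ for the initial queue. Let $Z^{(b)}$ be the newcomer's cache, and put
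\[
\Phi_b\triangleq\sum_{q=1}^mH(Z_{b,q}\mid\Y_b,U,E_q).
\]
Summed over $q$, the last terms of \eqref{eq:step} give $\Phi_b-H(Z^{(b)}\mid\Y_b,U,E_m)$. Therefore
\begin{equation}\label{eq:round}
\Phi_{b-1}-\Phi_b\ \ge\ ma-H(Z^{(b)},U,\Y_b\mid E_m).
\end{equation}
For $m=0$ both sides are zero. From now on $\Phi_b$ refers to Phase~I, and $\Phi'_b$, for $j\le b\le n$, is the same sum with $m=p$ and $U=V$.

\emph{3) Phase I.} If a user with cache $Z$ decodes the file $W$ from a signal $Y$, then
\begin{equation}\label{eq:idle}
H(Y\mid Z,U,W)=H(Y\mid Z,U)-H(W\mid Z,U)\le H(Y\mid U)-1+I(Z,U;W).
\end{equation}
The newcomer after round $b\le j$ has requested a file of $E_P$ in each of the $ba$ signals of $\Y_b$. Hence, on average,
\[
H(Z^{(b)},\Y_b\mid E_P)\le\phi(Pa)+ba(\bar R-1+\zeta).
\]
Also $\Phi_0=\sum_{q=1}^P\phi(qa)$ on average. Summing \eqref{eq:round} over $b\le j$ and using $jP+B_j=C_j$, we get, on average,
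\begin{equation}\label{eq:phase1}
\Phi_j\le\sum_{q=1}^P\phi(qa)+j\phi(Pa)+aB_j(\bar R+\zeta)-aC_j .
\end{equation}

\emph{4) Phase II.} Conditioning on $V$ does not increase entropy, so
\[
\Phi_j\ge\Phi_j'+\sum_{e=1}^{n-j}H(Z^{(j+e)}\mid\Y_j,V,E_{p+e}).
\]
Sum \eqref{eq:round} over the rounds of Phase~II and use $\Phi'_n\ge0$. This gives $\Phi_j\ge\sum_{e=1}^{n-j}D_e$, where, with $Z=Z^{(j+e)}$ and $q=p+e$,
\begin{align*}
D_e&\triangleq pa+H(Z\mid\Y_j,V,E_q)-H(Z,V,\Y_{j+e}\mid E_p)\\
&=pa-H(V,\Y_j\mid E_q)+I(Z,V,\Y_j;\,W_{A_{p+1}},\dots,W_{A_q}\mid E_q)-H(\Y_{j+e}\mid\Y_j,Z,V,E_p).
\end{align*}
Put $\zeta'\triangleq\mathbb E\,I(Z_k,V;W_i)$. We bound the last three terms on average.
\begin{itemize}
\item The collection $\Y_j$ has $ja$ signals, so $H(V,\Y_j\mid E_q)\le\psi(qa)+ja\bar\ell$.
\item The files are independent, so the mutual information is at least the sum of $I(Z,V;W_i)$ over the $ea$ files concerned. This sum averages to $ea\zeta'$.
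\item In rounds $j+1,\dots,j+e$ the user is outside the queue and requests files of $E_p$. By \eqref{eq:idle}, the last entropy is at most $ea(\bar\ell-1+\zeta')$.
\end{itemize}
The two terms in $\zeta'$ cancel, so no knowledge of how $Z$ and $V$ overlap is needed. We obtain
\[
D_e\ge(p+e)a-\psi\big((p+e)a\big)-(j+e)a\bar\ell .
\]
Since $\sum_e(p+e)=C_n-C_j$ and $\sum_e(j+e)=B_n-B_j$, we have on average
\[
\Phi_j\ge a(C_n-C_j)-\sum_{q=p+1}^P\psi(qa)-a(B_n-B_j)\bar\ell .
\]
Together with \eqref{eq:phase1}, this is \eqref{eq:main}.
\end{proof}

\subsection{From the Inequality to the Region}
Let $V$ be the cache of the fixed relay and $Z_1,\dots,Z_K$ the caches of its users. Extend each $\mathbf d$ to a demand vector of the whole network with distinct entries, and let $Y_{\mathbf d}$ be the relay's signal. Fano's inequality gives \eqref{eq:fano}. Average \eqref{eq:main} over uniform choices of the extensions. The relay's signal is a function of $V$ and of what it receives, so $\bar\ell\le\ell+o(1)$ and $\bar R\le R+o(1)$.

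For file-wise caches, $\phi(x)\le x\mu_2$, $\psi(x)\le x\mu_1$ and $\zeta\le\mu_2$. Take $a=1$ and use $B_j+jP+B_P=B_K$. For all $0\le j\le n\le K$ we get
\begin{equation}\label{eq:facet}
B_jR+(B_n-B_j)\ell+B_K\mu_2\ \ge\ \mu_1C_j+(1-\mu_1)C_n .
\end{equation}

It remains to show that these inequalities imply \eqref{eq:region}. For $w\ge0$ let
\[
g(w)\triangleq\min_{0\le x\le K}\Big\{w\,r(x)+\frac{K+1}2\,x\Big\}.
\]
From the integer $x-1$ to the integer $x$, the expression in braces changes by $\frac{K+1}2(1-w/B_x)$. The minimum is therefore attained at the largest integer $x\le K$ with $B_x\le w$. It follows that $g(B_n)=C_n$, that $g$ is affine between consecutive $B_n$, and that $g$ is constant beyond $B_K$.

We claim that
\begin{equation}\label{eq:weights}
wR+(w'-w)\ell+\frac{K+1}2\,t\ \ge\ \mu_1g(w)+(1-\mu_1)g(w')\qquad\text{for all }0\le w\le w'.
\end{equation}
At $(w,w')=(B_j,B_n)$ this is \eqref{eq:facet}. These points are the corners of rectangles and triangles that tile the set $\{0\le w\le w'\le B_K\}$, and both sides are affine on each tile. For larger weights, cap $w$ and $w'$ at $B_K$. This leaves the right side unchanged and does not increase the left side. The claim follows.

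Let $\mathcal R$ be the set of triples $(\ell,R,t)$ for which some $(u,s)\in[0,K]^2$ satisfies \eqref{eq:region} and $\mu_1u+(1-\mu_1)s\le t$. This set is closed, convex and upward closed. The minimum over $\mathcal R$ of the left side of \eqref{eq:weights} equals its right side.

If our triple were outside $\mathcal R$, some linear function with nonnegative coefficients would be smaller at the triple than its minimum over $\mathcal R$. The coefficient of $t$ could not be zero, because $(0,0,K)\in\mathcal R$. After rescaling, this would contradict \eqref{eq:weights}. So the triple lies in $\mathcal R$. Increasing $u$ and $s$ until $(u,s)\in\mathcal S$ preserves \eqref{eq:region}, which completes the proof.

\section{Proof of Theorem~\ref{th:delay}}\label{sec:delay}
For every demand, a relay's listening time and sending time add up to at most the delay. Pass to a subsequence along which their averages converge, and add the two inequalities in \eqref{eq:region}. This gives $\Tfw\ge T_0$.

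\subsection{Half-Duplex Schedule}
\begin{lemma}\label{lem:schedule}
Suppose that, for every demand, the server sends $R_{\mathsf s}$ files, and each relay computes a signal of length $R$ from its cache and $\ell F$ prescribed bits of the server's signal. If all users can decode, then the delay $T=\max\{R_{\mathsf s},\ell+R\}$ is achievable with half-duplex relays.
\end{lemma}
\begin{proof}
Cut every file into $L$ blocks and apply the scheme to each block. Use $L+1$ frames of length $T/L$. In frame $b\le L$, the server sends its signal for block $b$, and each relay listens only to its prescribed bits. This leaves the relay time at least $R/L$ in each frame, in which it sends its signal for the previous block. The delay is $(1+1/L)T$. Let $L\to\infty$.
\end{proof}
Reading only part of a broadcast is the notion of locality studied for index codes in \cite{NKL}.

\subsection{Caching Scheme}\label{sec:scheme}
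We combine the nested XORs of \cite{WWCC} with an uneven division of the user caches, an idea used in \cite{KNMD}. Fix $(u,s)\in\mathcal S$, and suppose first that $h=K_1\mu_1$ is an integer.

\emph{Placement.} Split every file into equal subfiles indexed by the sets $Q$ of $h$ relays. Relay $i$ caches the subfiles with $i\in Q$. On the subfiles with index $Q$, the users of relay $i$ apply the $K$-user single-layer placement, with parameter $u$ if $i\in Q$ and parameter $s$ otherwise. Each user stores the fraction $(\mu_1u+(1-\mu_1)s)/K=\mu_2$ of the library.

\emph{Delivery.} Let $Y_{i,Q}$ be the single-layer signal for the users of relay $i$ on the subfiles with index $Q$. The server and all relays in $Q$ can compute it. For each set $J$ of $h+1$ relays, the server sends
\[
\bigoplus_{i\in J}Y_{i,J\setminus\{i\}} .
\]
All terms use parameter $s$, so they have the same length. Relay $i$ reads only the XORs with $i\in J$ and cancels the other terms. It then has $Y_{i,Q}$ for every $Q$, and sends these signals to its users. The loads are
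\begin{equation}\label{eq:loads}
R_{\mathsf s}=\varrho(\mu_1)r(s),\qquad \ell=(1-\mu_1)r(s),\qquad R=\mu_1r(u)+(1-\mu_1)r(s).
\end{equation}
If $K_1\mu_1$ is not an integer, share memory between the two neighbouring integers, using the same $(u,s)$ in both parts. The user cache size and \eqref{eq:loads} remain valid. For $K_1=1$ we have $R_{\mathsf s}=\ell$, which proves the last sentence of Theorem~\ref{th:region}.

The minimum in \eqref{eq:T0} is attained at a pair with $u\le t\le s$. Indeed, if $u>s$, then $r(s)\ge r(t)$ and $\mu_1r(u)+(1-\mu_1)r(s)\ge r(t)$, so the pair $(t,t)$ is at least as good. Choose such a minimizer.

The function $\varrho(\mu)+\mu$ is nonincreasing. For $\mu_1\ge\theta_{K_1}$ we therefore have
\[
R_{\mathsf s}\le(2-\mu_1)r(s)\le\mu_1r(u)+2(1-\mu_1)r(s)=\ell+R=T_0 .
\]
Lemma~\ref{lem:schedule} now proves part (a).

\subsection{User Caches Coded across Files}
For arbitrary user caches, independence of the files gives
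\[
0\le\zeta\le\mu_2,\qquad \phi(x)\le M_2-(N-x)\zeta .
\]
So the second bracket in \eqref{eq:main} is at most $KN(\mu_2-\zeta)+aB_K\zeta$.

Let $j_0=\lceil K/2\rceil$. For $j_0\le j<K$, take $a=\lfloor(N-j)/P\rfloor$. Since $P\le K/2$ and $N\ge K^2-1$,
\[
a\ge\frac{N-K+1}{P}\ge\frac{2(N-K+1)}K\ge\frac{2N}{K+1}.
\]
Thus $KN\le aB_K$, and the bracket is at most $aB_K\mu_2$. For $j=K$ the bracket equals $aB_K\zeta$ and obeys the same bound. The relay cache is file-wise, so $\psi(x)\le x\mu_1$. Hence \eqref{eq:facet} holds for $j\ge j_0$, and \eqref{eq:weights} holds for $w\ge w_0\triangleq B_{j_0}$.

Take $w'=2w$. For every $w\ge w_0$, the delay is at least
\[
G(w)\triangleq\min_{u,s\in[0,K]}\Big\{\mu_1r(u)+2(1-\mu_1)r(s)+\frac{K+1}{2w}\big(\mu_1u+(1-\mu_1)s-t\big)\Big\}.
\]
By linear programming duality, $T_0=\sup_{w>0}G(w)$. It remains to show that weights below $w_0$ are not needed.

At $w_0$, one minimizer has $u=j_0$ and $s$ equal to the largest integer $s\le K$ with $B_s\le2B_{j_0}$. Then
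\[
(s+\tfrac12)^2\le2(j_0+\tfrac12)^2\le\tfrac12(K+2)^2,
\]
so $u\le s\le K/\sqrt2+1\le t$. The last term in braces is therefore nonpositive at this pair. Evaluating at the same pair gives $G(w)\le G(w_0)$ for all $w<w_0$. This proves part (b).

\section{Conclusions}
Under file-wise placement, we determined the delay of the half-duplex two-layer network whenever $M_1\ge\theta_{K_1}N$. In this range any number of relays can be served as quickly as one. For cacheless users, no code achieves this with less relay memory. Under file-wise placement and $M_2<(1-1/K_2)N$, the saturation of relay memory found in \cite{WWCC} does not occur without full duplex.

Two questions remain open. One is the exact delay for three or more relays when $M_1<\theta_{K_1}N$ and $M_2>0$. The other is whether coding across files can beat $T_0$ for a large library when $M_2>0$, outside the case settled by Theorem~\ref{th:delay}(b).

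\appendices

\section{Proof of Theorem~\ref{th:threshold}}\label{app:threshold}
With $u=s=0$, the loads \eqref{eq:loads} and Lemma~\ref{lem:schedule} give the delay $K\max\{2-\mu_1,\varrho(\mu_1)\}$ with uncoded placement. We prove the lower bounds. Let $V_i$ be the cache of relay $i$.

\subsection{The Listening Time}
Consider schemes with arbitrary placement whose delay tends to $T$. Suppose the users of relay $i$ request a set $D$ of $K$ distinct files. They have no caches, so the relay sends for time at least $K-o(1)$. It therefore listens for time at most $T-K+o(1)$, and
\[
H(W_D\mid V_i)\le T-K+o(1).
\]
Han's inequality \cite[Sec.~17.6]{CT} states that, for a set $A$ of at least $K$ files, $H(W_A\mid V_i)/|A|$ is at most the average of $H(W_D\mid V_i)/K$ over the $K$-subsets $D$ of $A$. Hence
\begin{equation}\label{eq:han}
H(V_i\mid W_A)=H(V_i)-|A|+H(W_A\mid V_i)\le M_1-|A|\,(2-T/K)+o(1).
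\end{equation}
Taking $A$ to be the whole library gives $T\ge K(2-\mu_1)$. For $K_1\le2$ this completes the proof, since $\theta_{K_1}=0$.

\subsection{The Server's Load}
Let $K_1\ge2$. Suppose that for each size $|A|\ge K$, on average over $i$ and $A$,
\begin{equation}\label{eq:sep}
H(V_i\mid W_A)\le\mu_1(N-|A|)+o(1).
\end{equation}
We show that the server must send at least $K\varrho(\mu_1)-o(1)$ files for some demand.

Choose $K_1$ disjoint sets of $K$ files uniformly at random, and regard each set as one large file. Condition on the contents of the remaining files. If the users of a relay request a large file, it can be decoded from the relay's cache and the server's whole signal.

Apply Lemma~\ref{lem:main} to this system of $K_1$ large files, with the relays as its $K_1$ users and the server's signal as $Y_{\mathbf d}$. Take $V$ constant, $a=1$ and $j=n\ge1$. The inequality and its error terms are linear in entropies, so we may average over the chosen sets and the conditioned contents.

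In units of large files, \eqref{eq:sep} gives $\phi(q)\le q\mu_1+o(1)$ for $q\le K_1-1$. Independence of the files gives $\zeta\le\phi(1)$. If the server sends at most $R_{\mathsf s}$ files, then in the limit
\[
B_n\,\frac{R_{\mathsf s}}K+B_{K_1}\mu_1\ge n(K_1-n)+B_n,\qquad n=1,\dots,K_1.
\]
The $n$th inequality is the line through the points of $\varrho$ at $(n-1)/K_1$ and $n/K_1$. So $R_{\mathsf s}\ge K\varrho(\mu_1)$. This argument does not use the half-duplex constraint. For $K_1=1$ the same bound reads $R_{\mathsf s}\ge K(1-\mu_1)$, and follows from $H(W_D\mid V_1)\le R_{\mathsf s}+o(1)$ and Han's inequality.

\subsection{Conclusion}
File-wise caches satisfy \eqref{eq:sep}. This proves the formula for $\Tfw$ and the bound for full-duplex relays.

Now allow arbitrary placement and suppose that $T^*=K(2-\mu_1)$. For schemes approaching this delay, \eqref{eq:han} is exactly \eqref{eq:sep}. Hence $K\varrho(\mu_1)\le K(2-\mu_1)$, that is, $\mu_1\ge\theta_{K_1}$.

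\section{Proof of Theorem~\ref{th:waste}}\label{app:waste}
The hypothesis is $t<K-1$. At $\mu_1=1$, Theorem~\ref{th:delay} gives $\Tfw=r(t)$. Let $\mu_1<1$, and let $(u,s)$ attain \eqref{eq:T0}. Then
\[
T_0=\big[\mu_1r(u)+(1-\mu_1)r(s)\big]+(1-\mu_1)r(s),
\]
and the bracket is at least $r(t)$ by convexity.

If $s<K$, the last term is positive. If $s=K$, then $\mu_1>0$ and $u\le t<K-1$. The slope of $r$ changes at $K-1$, so the bracket exceeds $r(t)$. In both cases $\Tfw\ge T_0>r(t)$.

By memory sharing, $\Tfw$ is convex in $\mu_1$. A convex function on $[0,1]$ whose only minimizer is $1$ is strictly decreasing.

\section{Proof of Theorem~\ref{th:below}}\label{app:below}
Take a minimizer of \eqref{eq:T0} with $s\ge t$. Let all relays cache the same fraction $\mu_1$ of each file, and deliver it to their users with parameter $u$. On the rest, use the single-layer scheme for all $K_1K$ users with parameter $K_1s$. The relays listen to its whole signal and then forward it. By \eqref{eq:sandwich},
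\[
r_{K_1K}(K_1s)\le\frac{K-s}s\le\Big(1+\frac1s\Big)r(s).
\]
The delay is thus at most $\mu_1r(u)+2(1-\mu_1)(1+1/t)r(s)\le(1+1/t)T_0$. The lower bound is Theorem~\ref{th:delay}(a).

For the limit, put $c=\mu_1+\sqrt2(1-\mu_1)\ge1$. By \eqref{eq:sandwich} and the Cauchy--Schwarz inequality,
\[
T_0+2-\mu_1\ge(K+1)\min_{(u,s)\in\mathcal S}\Big\{\frac{\mu_1}{u+1}+\frac{2(1-\mu_1)}{s+1}\Big\}\ge\frac{(K+1)c^2}{t+1}.
\]
If $\mu_2\le1/\sqrt2$, the pair $(t/c,\sqrt2\,t/c)$ lies in $\mathcal S$. At this pair, \eqref{eq:sandwich} gives $T_0+2-\mu_1\le Kc^2/t$. Both bounds tend to $c^2/\mu_2$, and $1+1/t\to1$. None of these quantities depends on $K_1$.

\end{document}
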